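\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\begin{document}
\title{A Short Proof of the Delay Bound for Fork-Join Networks with Independent Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel computations often consist of several stages, each of which splits a job into tasks and waits for the slowest of them. Fidler, Walker, and Jiang proved an exponential tail bound for the sojourn time in $h$ such stages of $k$ servers each, which yields delay bounds in $\mathcal{O}(h \ln k)$ for $k \ge 2$. Their theorem assumes $(\sigma,\rho)$-constrained arrival and service processes, a stability condition, and mutual independence of the arrivals and the stages. We prove it from the queueing recursion, with the same assumptions and the same constant, by one induction that uses one geometric series. We compare the departure times at all stages with a common schedule and show that each stage multiplies the largest exponential moment of the lateness by at most a fixed factor. The argument needs no network service process, no sum over paths, and no combinatorial identity. It carries over to acyclic networks of heterogeneous servers whose constraints hold conditionally on the arrivals and on their inputs.
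\end{abstract}

\section{Introduction}
\label{sec:introduction}
A fork-join system splits every job into $k$ tasks, queues one task at each of $k$ servers, and releases the job when the last task is done. A multi-stage network passes the jobs through $h$ of these systems in turn. Its delays are hard to analyze because the queues of a stage share their input, and because this input depends on all earlier stages.

For a single stage with independent and identically distributed (iid) light-tailed service times, delay bounds that are logarithmic in $k$ are given in~\cite{baccelli:forkjoin,rizk:forkjoin}. For $h$ stages that may depend on each other, \cite{fidler:infocom} obtains bounds in $\mathcal{O}(h \ln (hk))$, and dependence can indeed cause superlinear growth already for $k=1$~\cite{burchard:superlinear}. Fidler, Walker, and Jiang~\cite[Th.~2]{fwj} show that independent stages admit bounds in $\mathcal{O}(h \ln k)$. This main theorem of~\cite{fwj} is our subject. It requires neither iid inter-arrival times nor any independence among the service times within a stage.

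The proof in~\cite{fwj} follows the method of~\cite{fidler:mgf}. It merges the stages into a single network service process, bounds the moment generating function (MGF) of that process by a multiple sum, counts the terms, and evaluates a negative binomial series. The shortest treatment of this kind that we know is by Bouillard, Nikolaus, and Schmitt~\cite[Th.~8, Cor.~1]{bouillard:pmoo}, who work in the min-plus model and replace the counting by a product of generating functions. A min-plus bound with a similar product constant appears in~\cite[Th.~4.15]{beck:calculator}. Both still rest on the end-to-end convolution of the servers. The usual alternatives give less: adding up per-node delay bounds is loose in general, and the rule for merging two $(\sigma,\rho)$-constrained servers has a constant that diverges for equal rates~\cite[Sec.~4.3]{beck:calculator}. The short argument for linear scaling in~\cite{angrishi:simple} states tail bounds that decay only inversely with the delay.

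We give a proof that treats one stage at a time and nevertheless attains the constant of~\cite{fwj}. Its closest antecedent is the classical MGF bound for the output of a single server~\cite{chang:book}, see also~\cite[Lem.~4.6]{beck:calculator} and~\cite[Lem.~1]{bouillard:pmoo}, from which we take the estimate by a geometric series. An output bound can be iterated, but it describes only the spacing of the departures and does not record when a job entered the network. We apply the estimate instead to the lateness of the departures relative to a schedule that is anchored at the external arrival time of the job of interest. Reference schedules of fixed rate are familiar from the deterministic analysis of guaranteed rate schedulers~\cite{goyal:gr}. Our contribution is this choice of induction hypothesis, with which the computation for one stage already proves the theorem for all $h$.

Sec.~\ref{sec:model} specifies the model. The theorem and its proof are in Sec.~\ref{sec:multistage}, together with a comparison to the earlier proofs. Sec.~\ref{sec:acyclic} applies the argument to acyclic networks, and Sec.~\ref{sec:conclusions} concludes.

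\section{Basic Fork-Join Systems}
\label{sec:model}
This section recalls the model and the assumptions of~\cite{fwj} and records the one property of a fork-join stage that we use.

\subsection{Notation and Queueing Model}
Job $n \ge 1$ enters an initially empty network at time $A(n)$, where $0 \le A(1) \le A(2) \le \cdots$. Its task at server $i \in [1,k]$ of stage $j \in [1,h]$ has service time $Q_i^j(n) \ge 0$. For $1 \le m \le n$ we write
\begin{equation*}
A(m,n) = A(n)-A(m), \quad Q_i^j(m,n) = \sum_{\nu=m}^n Q_i^j(\nu).
\end{equation*}
The servers are lossless, work-conserving, and first-in first-out. Thus, the time $D_i^j(n)$ at which the task finishes and the time $D^j(n)$ at which the job leaves stage $j$ are
\begin{align}
D_i^j(n) &= \max\{D^{j-1}(n), D_i^j(n-1)\} + Q_i^j(n), \label{eq:server}\\
D^j(n) &= \max_{i \in [1,k]} D_i^j(n), \label{eq:join}
\end{align}
with $D^0(n) = A(n)$ and $D_i^j(0)=0$. The end-to-end sojourn time is $T(n) = D^h(n)-A(n)$. The next lemma is the standard busy period argument for Lindley's recursion~\cite{lindley}.

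\begin{lemma}[Busy period]
\label{lem:busy}
Let $j \in [1,h]$ and $m \ge 1$. On every sample path there are $i \in [1,k]$ and $l \in [1,m]$ with
\begin{equation*}
D^j(m) = D^{j-1}(l) + Q_i^j(l,m).
\end{equation*}
\end{lemma}
\begin{proof}
Let $i$ attain the maximum in~\eqref{eq:join} for job $m$. Let $l \le m$ be the last job that does not wait at this server, i.e., $D^{j-1}(l) \ge D_i^j(l-1)$. It exists since job $1$ does not wait. By~\eqref{eq:server}, the server starts job $l$ at $D^{j-1}(l)$ and serves jobs $l,\dots,m$ without a break.
\end{proof}

\subsection{Statistical Assumptions}
We fix $\theta>0$ and abbreviate the parameters $\sigma_A(-\theta)$, $\rho_A(-\theta)$, $\sigma_Q(\theta)$, $\rho_Q(\theta)$ of~\cite{fwj} by omitting their arguments. The following constraints~\cite{chang:book,fwj} are needed only at this value of $\theta$.

\begin{definition}[$(\sigma,\rho)$-constraints]
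\label{def:sigmarho}
The arrivals have parameters $(\sigma_A,\rho_A)$ and the tasks have parameters $(\sigma_Q,\rho_Q)$ if, for all $1 \le m \le n$, $i \in [1,k]$, and $j \in [1,h]$,
\begin{align}
\mathsf{E}\bigl[e^{-\theta A(m,n)}\bigr] &\le e^{\theta(\sigma_A - \rho_A (n-m))}, \label{eq:arrival}\\
\mathsf{E}\bigl[e^{\theta Q_i^j(m,n)}\bigr] &\le e^{\theta(\sigma_Q + \rho_Q (n-m+1))}. \label{eq:service}
\end{align}
\end{definition}

We denote by $Q^j = (Q_i^j(n))_{i,n}$ the family of all service times of stage $j$. As in~\cite{fwj}, the theorem takes $A, Q^1,\dots,Q^h$ to be mutually independent. Within each of these $h+1$ families, any dependence compatible with Def.~\ref{def:sigmarho} is allowed.

\section{Multi-Stage Fork-Join Networks}
\label{sec:multistage}
We now prove~\cite[Th.~2]{fwj}. To bound the sojourn time of job $n$, imagine a schedule in which job $n$ is due at $A(n)$ and the earlier jobs are due at intervals of $\rho_A$ before it. The same schedule is used at every stage. The arrival constraint bounds the lateness of the jobs at the entrance, and the lateness of job $n$ at the exit is its sojourn time.

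\begin{theorem}[Multi-stage fork-join network~\cite{fwj}]
\label{th:multistage}
Suppose that the network~\eqref{eq:server}, \eqref{eq:join} satisfies Def.~\ref{def:sigmarho} at some $\theta>0$ with $\rho_Q<\rho_A$, and that $A,Q^1,\dots,Q^h$ are mutually independent. Then, for all $n \ge 1$ and all $\tau$,
\begin{equation*}
\mathsf{P}[T(n)>\tau] \le k^h \alpha e^{\theta h \rho_Q} e^{-\theta\tau},
\end{equation*}
where
\begin{equation*}
\alpha = \frac{e^{\theta(\sigma_A + h\sigma_Q)}}{\bigl(1-e^{-\theta(\rho_A-\rho_Q)}\bigr)^h}.
\end{equation*}
\end{theorem}
\begin{proof}
Fix $n$. For $m \in [1,n]$ and $j \in [0,h]$ define the lateness
\begin{equation*}
X^j(m) = D^j(m) - A(n) + (n-m)\rho_A,
\end{equation*}
and let $c_j = \max_{m \in [1,n]} \mathsf{E}\bigl[e^{\theta X^j(m)}\bigr]$. By~\eqref{eq:arrival}, $c_0 \le e^{\theta\sigma_A}$.

For $j \ge 1$, Lem.~\ref{lem:busy} says that $e^{\theta X^j(m)}$ equals one of the terms of the sum
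\begin{equation}
\sum_{i=1}^k \sum_{l=1}^m e^{\theta X^{j-1}(l)} \, e^{\theta (Q_i^j(l,m) - (m-l)\rho_A)},
\label{eq:sum}
\end{equation}
so it is at most this sum. The two factors of each term are independent, as $X^{j-1}(l)$ is a function of $A,Q^1,\dots,Q^{j-1}$. Taking expectations and using~\eqref{eq:service} with $\nu=m-l$ gives
\begin{equation}
c_j \le c_{j-1} \, k e^{\theta(\sigma_Q+\rho_Q)} \sum_{\nu=0}^{\infty} e^{-\theta(\rho_A-\rho_Q)\nu} = \beta c_{j-1},
\label{eq:step}
\end{equation}
where $\beta = k e^{\theta(\sigma_Q+\rho_Q)}/(1-e^{-\theta(\rho_A-\rho_Q)})$. Since $T(n) = X^h(n)$,
\begin{equation}
\mathsf{E}\bigl[e^{\theta T(n)}\bigr] \le c_h \le e^{\theta\sigma_A}\beta^h = k^h \alpha e^{\theta h\rho_Q},
\label{eq:mgf}
\end{equation}
and Markov's inequality yields the claim.
\end{proof}

The theorem implies that the sojourn time exceeds
\begin{equation*}
\tau = \sigma_A + \frac{h \ln\beta - \ln\varepsilon}{\theta}
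\end{equation*}
with probability at most $\varepsilon \in (0,1)$. The factor $\beta$ is proportional to $k$. Hence, for $k \ge 2$ and fixed $\varepsilon$, $\theta$, and $(\sigma,\rho)$ parameters, $\tau$ is in $\mathcal{O}(h\ln k)$.

\paragraph*{Comparison with earlier proofs}
The derivation in~\cite{fwj} has five steps: (i) it solves the recursion of one stage; (ii) it iterates the solution to obtain the network service process, a maximum over $h-1$ ordered indices; (iii) it bounds the MGF of this process by an $(h-1)$-fold sum and changes variables; (iv) it inserts the result into the sojourn time estimate for a single server; and (v) it counts the terms by a binomial coefficient and sums a negative binomial series. Generating functions as in~\cite{bouillard:pmoo} shorten step (v) and keep the others.

In the proof above, Lem.~\ref{lem:busy} is step (i), and~\eqref{eq:step} is the estimate of step (iv) for just one stage. Steps (ii), (iii), and (v) are absent. They become unnecessary because the input and the output of a stage are described by the same quantity, so that only the number $c_j$ has to be passed on. In particular, the dependence between $D^{j-1}(l)$ and $A(n)$ never has to be resolved, since both stay inside $X^{j-1}(l)$.

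\paragraph*{M$\mid$M tasks}
As an example, let all inter-arrival and service times be independent and exponential with rates $\lambda$ and $\mu>\lambda$, respectively. Then $\sigma_A=\sigma_Q=0$, $e^{-\theta\rho_A} = \lambda/(\lambda+\theta)$, and $e^{\theta\rho_Q} = \mu/(\mu-\theta)$. For $0<\theta<\mu-\lambda$ we have $\rho_Q<\rho_A$ and
\begin{equation*}
\beta = \frac{k\mu(\lambda+\theta)}{\theta(\mu-\lambda-\theta)}.
\end{equation*}
Jensen's inequality and~\eqref{eq:mgf} give $\mathsf{E}[T(n)] \le h\ln\beta/\theta$. Conversely, \eqref{eq:server} and~\eqref{eq:join} imply $T(n) \ge \sum_{j=1}^h \max_i Q_i^j(n)$, where each maximum has mean $\sum_{i=1}^k 1/(i\mu) \ge (\ln k)/\mu$. With $\theta=(\mu-\lambda)/2$ we obtain
\begin{equation*}
\frac{h\ln k}{\mu} \le \mathsf{E}[T(n)] \le \frac{2h}{\mu-\lambda} \ln \frac{2k\mu(\mu+\lambda)}{(\mu-\lambda)^2}.
\end{equation*}
For fixed $\lambda$ and $\mu$ and $k \ge 2$, the mean sojourn time is therefore of exact order $h \ln k$, uniformly in $n$.

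\section{Acyclic Fork-Join Networks}
\label{sec:acyclic}
The induction step involves only a server and its direct predecessors. It therefore applies to acyclic fork-join networks~\cite{baccelli:acyclic} as well. Number the servers $v \in [1,N]$ in topological order, let node $0$ be the source, and let $\mathcal{P}(v) \subseteq [0,v-1]$ be the non-empty set of predecessors of $v$. With $D_0(n)=A(n)$, $D_v(0)=0$, and service times $Q_v(n) \ge 0$, the departure times are
\begin{equation}
D_v(n) = \max\Bigl\{\max_{u \in \mathcal{P}(v)} D_u(n), D_v(n-1)\Bigr\} + Q_v(n).
\label{eq:acyclic}
\end{equation}
A job is complete once it has left all servers of a non-empty set $\mathcal{X} \subseteq [1,N]$, so that $T(n) = \max_{v\in\mathcal{X}} D_v(n) - A(n)$. We write $Q_v(l,m) = \sum_{\nu=l}^m Q_v(\nu)$ and let $\mathcal{F}_v$ be the $\sigma$-algebra generated by the entire processes $A$ and $D_u$ for $u \in \mathcal{P}(v)$.

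\begin{theorem}[Acyclic fork-join network]
\label{th:acyclic}
Suppose that the arrivals of the network~\eqref{eq:acyclic} satisfy~\eqref{eq:arrival} at some $\theta>0$. Let each server $v$ have constants $\sigma_v$ and $\rho_v<\rho_A$ such that, for all $1 \le l \le m$, almost surely
\begin{equation}
\mathsf{E}\bigl[e^{\theta Q_v(l,m)} \bigm| \mathcal{F}_v\bigr] \le e^{\theta(\sigma_v+\rho_v(m-l+1))}.
\label{eq:conditional}
\end{equation}
Define $\gamma_0 = e^{\theta\sigma_A}$ and, for $v \in [1,N]$,
\begin{equation*}
\gamma_v = \beta_v \sum_{u\in\mathcal{P}(v)} \gamma_u, \qquad \beta_v = \frac{e^{\theta(\sigma_v+\rho_v)}}{1-e^{-\theta(\rho_A-\rho_v)}}.
\end{equation*}
Then $\mathsf{P}[T(n)>\tau] \le e^{-\theta\tau}\sum_{v\in\mathcal{X}}\gamma_v$ for all $n \ge 1$ and all $\tau$.
\end{theorem}
\begin{proof}
Fix $n$ and let $X_v(m) = D_v(m)-A(n)+(n-m)\rho_A$. We show by induction on $v$ that $\mathsf{E}\bigl[e^{\theta X_v(m)}\bigr] \le \gamma_v$ for all $m \in [1,n]$. For $v=0$ this is~\eqref{eq:arrival}. For $v \ge 1$, let $l \le m$ be the last job that does not wait at $v$, and let $u$ be a predecessor that releases job $l$ last. Then $D_v(m) = D_u(l)+Q_v(l,m)$ by~\eqref{eq:acyclic}, and hence
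\begin{equation*}
e^{\theta X_v(m)} \le \sum_{u\in\mathcal{P}(v)} \sum_{l=1}^m e^{\theta X_u(l)} \, e^{\theta(Q_v(l,m)-(m-l)\rho_A)}.
\end{equation*}
Each $X_u(l)$ in this sum is $\mathcal{F}_v$-measurable. By~\eqref{eq:conditional} and the induction hypothesis, the term with indices $u$ and $l$ has expectation at most $\gamma_u e^{\theta(\sigma_v+\rho_v)} e^{-\theta(\rho_A-\rho_v)(m-l)}$. These bounds add up to at most $\gamma_v$, which completes the induction. Finally, $e^{\theta T(n)} \le \sum_{v\in\mathcal{X}} e^{\theta X_v(n)}$, and Markov's inequality applies.
\end{proof}

If $Q_v$ is independent of the arrivals and all upstream service times taken together, \eqref{eq:conditional} is an ordinary $(\sigma,\rho)$-constraint. For $h$ layers of $k$ servers with equal parameters, where each server has the whole previous layer as its predecessors and $\mathcal{X}$ is the last layer, we get $\sum_{v\in\mathcal{X}}\gamma_v = e^{\theta\sigma_A}\beta^h$ as in Th.~\ref{th:multistage}.

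\section{Conclusions}
\label{sec:conclusions}
We gave a short proof of the end-to-end delay bound of Fidler, Walker, and Jiang for stable $(\sigma,\rho)$-constrained fork-join networks with mutually independent arrivals and stages. Once lateness is measured against a schedule anchored at the arrival of the job of interest, the classical single-server estimate can be repeated from stage to stage and gives the original constant. The same induction covers acyclic networks of heterogeneous servers under conditional $(\sigma,\rho)$-constraints.

\end{document}
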